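\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{restated}{Theorem 1}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short proof of parameter identification in a modified SIRD epidemic model using convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we consider the SIRD model in which only an unknown fraction of the infected and recovered is reported. Petrica and Popescu proved that its four parameters are determined by the reported initial values and five daily totals of the deceased.

We give a simpler proof. When two epidemics are compared at equal numbers of deaths, the susceptible population of one is a constant times a power of that of the other. Equal data force the graph of this power to meet a line three times, so by convexity the graph is that line. The proof needs no closed equation for the deaths, and no nonlinear system has to be inverted. We also check that the hypotheses are necessary and that fewer totals do not suffice.
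\end{abstract}

\section{Introduction}

Much of an epidemic goes unrecorded. Many people fall ill and recover without a test, so the official figures show only part of the outbreak, and the size of that part is unknown. Deaths are usually counted more reliably. It is therefore natural to ask how much of the epidemic can be reconstructed from them.

\subsection{The inverse problem}

Petrica and Popescu \cite{PP} studied this question for an SIRD model with an unknown reporting fraction, which they fitted to Covid19 data with ensembles of neural networks. Their method rests on a uniqueness theorem: the initial reports of infected and recovered, together with the death totals on five consecutive days, determine all the parameters. That theorem is the subject of this note.

\subsection{The main ideas of this paper}

The identifiability of epidemic models is surveyed by Cunniffe et al.\ \cite{survey}. Many results assume that an output is known on a whole time interval (for the SIR model see, for instance, Baek et al.\ \cite[Proposition 2.2]{baek}). For finitely many measurements, Sontag \cite{sontag} showed that $2r+1$ generic experiments separate all distinguishable parameter values of an analytic model with $r$ parameters, and Petrica and Popescu \cite{PPlocal} gave criteria for local identifiability. The SIR model with the full state observed at two times is treated by Petrica et al.\ \cite[Proposition 1]{regime}. The theorem of \cite{PP} is global, has prescribed observation times and uses only part of the state. We know of no earlier proof of it besides the original one.

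That proof has four stages. The system is first integrated to a closed equation
\[
\frac{dX}{dt}=a-bX+c(1-e^{-dX})
\]
for the new deaths $X$. A general discussion of scalar differential equations then shows that $X$ is increasing and expresses its inverse as an integral. Next, three applications of Rolle's theorem, followed by substitution back through the derivatives, identify $a,b,c,d$. Finally, a nonlinear system of four equations is solved for the parameters.

We keep one idea from \cite{PP}, namely to apply Rolle's theorem to the difference of the times at which two epidemics reach the same number of deaths. The underlying change of variable is classical. The exponential dependence of the susceptible on the removed goes back to Kermack and McKendrick \cite{KM}, and the linear form of the equations in the new variable can be found in Tanaka and Maruno \cite[Section 2]{TM}.

The simplification comes from leaving the equation for the infected unsolved. This equation already gives their growth rate as an affine function of the susceptible population. Comparing two growth rates then amounts to intersecting a line with the graph of a power, and convexity identifies three combinations of the parameters at once. These combinations are also the convenient ones, because the last stage reduces to multiplying the population balance by the infection rate.

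Section~\ref{s:model} introduces the model, states Theorem~\ref{t:main} and explains the idea of the proof. Section~\ref{s:disc} discusses the scope of the result. The complete proof is in Appendix 1, and Appendix 2 shows that the statement is sharp.

\section{The SIR and SIRD models}\label{s:model}

The SIR model \cite{KM} divides a population into susceptible, infected and removed individuals. The SIRD model splits the last group into the recovered and the deceased. The four proportions satisfy $S+I+R+D=1$ and
\[
\frac{dS}{dt}=-\beta SI,\qquad
\frac{dI}{dt}=\beta SI-(\gamma_1+\gamma_2)I,\qquad
\frac{dR}{dt}=\gamma_1I,\qquad
\frac{dD}{dt}=\gamma_2I,
\]
where $\beta$, $\gamma_1$ and $\gamma_2$ are the rates of infection, recovery and death.

Following \cite{PP}, suppose that only $\tilde I=\alpha I$ and $\tilde R=\alpha R$ are reported, where $\alpha$ is a fourth unknown parameter. In the reported quantities the model reads
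\begin{equation}\label{e:sird}
\begin{cases}
\frac{dS}{dt}=-\frac{\beta}{\alpha}S\tilde I\\[2pt]
\frac{d\tilde I}{dt}=\beta S\tilde I-(\gamma_1+\gamma_2)\tilde I\\[2pt]
\frac{d\tilde R}{dt}=\gamma_1\tilde I\\[2pt]
\frac{dD}{dt}=\frac{\gamma_2}{\alpha}\tilde I,
\end{cases}
\end{equation}
and the initial values obey the population balance
\begin{equation}\label{e:total}
S_0+\frac1\alpha(\tilde I_0+\tilde R_0)+D_0=1.
\end{equation}
In particular $S_0$ depends on $\alpha$ and is not observed.

By an \emph{epidemic} we mean a choice of $\alpha>0$ and $\beta,\gamma_1,\gamma_2\ge0$, together with a solution of \eqref{e:sird} for $t\ge0$ whose initial values are nonnegative and satisfy \eqref{e:total}.

\begin{theorem}[Petrica and Popescu \cite{PP}]\label{t:main}
Consider an epidemic with $\beta,\gamma_2,S_0,\tilde I_0>0$. Every epidemic with the same values of $\tilde I_0$, $\tilde R_0$ and $D(0),D(1),D(2),D(3),D(4)$ has the same parameters $\alpha,\beta,\gamma_1,\gamma_2$.
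\end{theorem}

The four positivity conditions are implicit in \cite{PP}. Nothing is lost by stating them, since the conclusion fails whenever one of them does (Proposition~\ref{p:sharp}). They are not imposed on the second epidemic.

\medskip
\noindent The guiding idea: we use the number of deaths as a clock. Two epidemics with the same data reach five readings of this clock at the same times. Hence they have the same number of deaths per unit time at four readings, and the same growth rate $\beta S-\gamma_1-\gamma_2$ at three. On this clock both susceptible populations decay exponentially, so plotting one against the other gives the graph of a power. The three readings are three collinear points of that graph, which must therefore be straight.

\section{Discussion and Conclusions}\label{s:disc}

The proof uses Rolle's theorem twice and the convexity or concavity of a power once. The only differential equation it solves is that of exponential decay.

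As in \cite{PP}, the spacing of the observations plays no role, and $1,2,3,4$ may be replaced by any four distinct positive times. Most of the sign conditions are also inessential. The same argument applies to any two real solutions of \eqref{e:sird}--\eqref{e:total} on the observation interval, provided that the first has $\gamma_2\tilde I_0/\alpha>0$, $\beta S_0\neq0$ and $D_0\ne1$.

Theorem~\ref{t:main} concerns exact data produced by the model. It gives no bound on the effect of reporting errors, and we do not address that question here.

\section{Appendix 1}

Here we prove the main result, which we first recall.

\begin{restated}
Consider an epidemic with $\beta,\gamma_2,S_0,\tilde I_0>0$. Every epidemic with the same values of $\tilde I_0$, $\tilde R_0$ and $D(0),D(1),D(2),D(3),D(4)$ has the same parameters $\alpha,\beta,\gamma_1,\gamma_2$.
\end{restated}

\begin{proof}
Bars refer to the second epidemic. Put $\gamma=\gamma_1+\gamma_2$ and $v=dD/dt=\gamma_2\tilde I/\alpha$. The linear equation $dv/dt=(\beta S-\gamma)v$ preserves the sign of $v$, so $v>0$. Likewise $\bar v$ has constant sign, and it is positive because $\bar D(1)=D(1)>D_0$. In both epidemics we may therefore take the new deaths $x\in[0,D(4)-D_0]$ as the independent variable. With $k=\beta/\gamma_2$ and a prime for $d/dx$, the chain rule gives
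\begin{equation}\label{e:clock}
t'=\frac1v,\qquad v'=\beta S-\gamma,\qquad S'=-kS,
\end{equation}
and the same equations with bars.

The function $t-\bar t$ vanishes at the five points $x=D(j)-D_0$, $j=0,\dots,4$. By Rolle's theorem $v=\bar v$ at four points, and by Rolle's theorem again $v'=\bar v'$ at three. Let $z=e^{-kx}$ and $\lambda=\bar k/k$, so that $S=S_0z$ and $\bar S=\bar S_0z^\lambda$. Then $v'=\bar v'$ becomes
\begin{equation}\label{e:line}
\beta S_0\,z-\gamma=\bar\beta\bar S_0\,z^\lambda-\bar\gamma,
\end{equation}
and this holds for three distinct $z>0$. The right side is strictly convex, strictly concave or affine in $z$, and in the first two cases it meets a line at most twice. So it is affine, and \eqref{e:line} holds identically. Since $\beta S_0\ne0$, this forces $\lambda=1$, and
\[
k=\bar k,\qquad \beta S_0=\bar\beta\bar S_0,\qquad \gamma=\bar\gamma.
\]

Now $v-\bar v$ is constant and has a zero, so $v=\bar v$. At $x=0$ we have $kv=(\beta/\alpha)\tilde I_0$, whence $\beta/\alpha=\bar\beta/\bar\alpha$. Multiplying \eqref{e:total} by $\beta$ gives
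\[
\beta(1-D_0)=\beta S_0+\frac\beta\alpha(\tilde I_0+\tilde R_0).
\]
The right side is the same for both epidemics and $D_0<1$, so $\beta=\bar\beta$. The common values of $\beta/\alpha$, $\beta/\gamma_2$ and $\gamma_1+\gamma_2$ then give $\alpha=\bar\alpha$, $\gamma_2=\bar\gamma_2$ and $\gamma_1=\bar\gamma_1$.
\end{proof}

\section{Appendix 2}

The following complement is not used in the proof of Theorem~\ref{t:main}.

\begin{proposition}\label{p:sharp}
\emph{(a)} If one of $\beta,\gamma_2,S_0,\tilde I_0$ is zero, there is an epidemic with different parameters, the same $\tilde I_0,\tilde R_0$ and the same function $D$.

\emph{(b)} Fix $\tilde I_0>0$ and $\tilde R_0,D_0\ge0$ with $\tilde I_0+\tilde R_0+D_0<1$, and fix $t_1,t_2,t_3>0$. There are two epidemics with these initial values, both satisfying the positivity conditions of Theorem~\ref{t:main}, which have different parameters and the same $D(t_1),D(t_2),D(t_3)$.
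\end{proposition}

\begin{proof}
(a) If $\gamma_2\tilde I_0=0$, then $D$ is constant for every $\beta$. If $S_0=0$, then $S\equiv0$ and $\beta$ again has no effect. In the remaining case $\beta=0$ and $\gamma_2,S_0>0$, and we have
\[
\frac{dD}{dt}=\frac{\gamma_2}{\alpha}\tilde I_0\,e^{-(\gamma_1+\gamma_2)t}.
\]
This is unchanged when $(\alpha,\gamma_1,\gamma_2)$ is replaced by $(\theta\alpha,\ \gamma_1+(1-\theta)\gamma_2,\ \theta\gamma_2)$. For $\theta<1$ close to $1$, the new value of $S_0$ given by \eqref{e:total} is still positive.

(b) The conditions $(\tilde I_0+\tilde R_0)/(1-D_0)<\alpha<1$ and $\beta,\gamma_1,\gamma_2>0$ define a nonempty open subset of $\R^4$ on which $S_0>0$. The map sending these parameters to $(D(t_1),D(t_2),D(t_3),0)$ is continuous, and its image is not open in $\R^4$. By Brouwer's invariance of domain theorem \cite{brouwer}, a continuous injective map from an open subset of $\R^n$ to $\R^n$ has open image. Our map is therefore not injective.
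\end{proof}

\end{document}
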